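# Uniform Convergence of Series Estimators over Function Spaces: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Song (2008, *Econometric Theory* 24, 1463–1499) on series estimation of $\mathbf E[\alpha(Y)\mid\lambda(X)=t]$, uniformly over $t$ and over $(\alpha,\lambda)$ in two function spaces. Both parts of that theorem are false as printed, even for bounded outcomes and an orthonormal basis. We prove a corrected theorem from the normal equations and one bracketing inequality. It adds a growth condition of Newey's type, evaluates entropy at a scale that depends on the size of the basis, and includes a term for heavy tails. It needs no smoothness of conditional densities. Song's logarithmic rate follows under his hypotheses if the basis is scaled to have a sufficiently small sup norm. It also follows for bases of size $O(\sqrt K)$, given more than four moments and a stronger entropy condition on the outcomes. His general rate follows under additional size, growth, and Lipschitz conditions.

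## 1. INTRODUCTION

This paper concerns Theorems 1L and 1U of Song (2008). They bound the error of a $K$-term series regression of $\alpha(Y)$ on $\lambda(X)$, uniformly over $\alpha\in\mathcal A$ and over those $\lambda\in\Lambda$ whose population Gram matrix has eigenvalues at least $c_K$. Part (i) allows classes with finite entropy integrals. Part (ii) asserts the rate of de Jong (2002) when $\Lambda$ has polynomial entropy and a compact range.

These statements cannot be proved at full strength, because they are false. In our first example every hypothesis holds, $K$ is an arbitrarily small power of $n$, and the error exceeds both bounds by a power of $K$. In the second, $\mathcal A$ is a singleton and the error is exponentially large.

Theorem 1 is a replacement. Its additional hypothesis is a version of Newey's (1997) growth condition that accounts for the entropy of $\Lambda$. Its bound evaluates entropy at a finer scale than Song's, and the first example shows that the change of scale for $\mathcal A$ cannot be improved by a power. Corollaries 1L and 1U give conditions under which the printed bounds hold. In particular, part (ii) holds as printed if the basis has sup norm $O(K^{\sigma/2})$, where $\sigma$ is Song's small exponent.

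The proof rests on one observation. When the normal equations are tested against a function in the sieve, the remainder is the empirical process of a product of two sieve functions. It is a small multiple of the sup norm of the estimation error, so it can be absorbed into the left-hand side. Testing against the whole unit ball gives part (i), and testing against the representers of point evaluation gives part (ii). The sample Gram matrix is never inverted. Song's rotation of the basis, his continuity lemma for conditional means, and his separate truncation and concentration steps are not needed.

The ingredients have precedents. The treatment of bias is Newey's (1997), the grid of evaluation points is de Jong's (2002), and brackets for products are built as in Song (2008, Lem. A1). Comparison of empirical and population inner products on a sieve is used by Huang (1998). Van de Geer (2014) bounds their difference through the $\mathcal L_2$ norm of one factor and the sup norm of the other. Peng (2026) uses representers to obtain sup-norm bounds for least squares. For a single regression function, Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) obtain sharper results than ours through matrix inequalities and Lebesgue constants. We know of no earlier correction of Song's theorem.

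Section 2 states the printed theorem and the examples. Section 3 presents the corrected results, and Section 4 concludes. The Appendix contains all proofs.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. Definitions

Let $(Y_i,X_i)_{i=1}^n$ be i.i.d. copies of $(Y,X)$ with law $\mathbf P$, where $X$ takes values in $\mathcal S_X$. Let $\mathcal A$ and $\Lambda$ be classes of measurable real functions of $y$ and of $x$. Each $\lambda$ maps $\mathcal S_X$ into a set $\mathcal S_\lambda\subset\mathbf R$ that contains the support of $\lambda(X)$. Put
$$g_{\alpha,\lambda}(t)\triangleq\mathbf E[\alpha(Y)\mid\lambda(X)=t],$$
computed from a regular conditional distribution.¹ The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal S_X$, and $|f|_\nu\triangleq\max_{\mu\le\nu}\sup_{t\in\mathcal S_\lambda}|D^\mu f(t)|$.

Let $p^K:\mathbf R\to\mathbf R^K$ be a differentiable basis vector, with $K=K(n)\to\infty$. For a sequence $c_K\in(0,1]$, which Song takes to vanish, define
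$$\zeta_\mu\triangleq\max_{m\le\mu}\sup_{t\in\mathbf R}\|D^mp^K(t)\|,\qquad Q_\lambda\triangleq\mathbf E[p^K(\lambda(X))p^K(\lambda(X))'],$$
$$\Lambda(c_K)\triangleq\{\lambda\in\Lambda:\lambda_{\min}(Q_\lambda)\ge c_K\}.$$
We take $\Lambda(c_K)$ to be nonempty. The estimator is $\hat g_{\alpha,\lambda}\triangleq p^{K\prime}\hat\beta_{\alpha,\lambda}$, where $\hat\beta_{\alpha,\lambda}$ is the Moore–Penrose least squares coefficient of $\alpha(Y_i)$ on $p^K(\lambda(X_i))$. The quantity of interest is
$$E_n\triangleq\sup_{(\alpha,\lambda)\in\mathcal A\times\Lambda(c_K)}|\hat g_{\alpha,\lambda}-g_{\alpha,\lambda}|_\nu .$$

**Assumption 1.**

(a) $\mathcal A$ has an envelope $\bar\alpha$ with $\sup_x\mathbf E[\bar\alpha(Y)^p\mid X=x]<\infty$ for some $p>2$.

(b) $\zeta_{\nu\vee1}<\infty$, and there are vectors $\beta_{\alpha,\lambda}$ with $\sup_{\alpha,\lambda}|p^{K\prime}\beta_{\alpha,\lambda}-g_{\alpha,\lambda}|_\nu=O(K^{-d})$, where $d>0$.

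Write $N_{[]}$ and $N$ for bracketing and covering numbers. For $t>0$, let
$$R(t;\mathcal F,\|\cdot\|)\triangleq\int_0^1\sqrt{1+\log N_{[]}(\varepsilon/t,\mathcal F,\|\cdot\|)}\,d\varepsilon .$$
A change of variable shows that
$$R(t)\le R(ut)\le uR(t)\qquad(u\ge1).\tag{1}$$

Song takes $\Lambda=\{\lambda(\cdot;\tau):\tau\in\mathcal T_0\}$ for a pseudometric space $\mathcal T_0$. Put $\varrho_\eta(t)\triangleq\int_0^1\sqrt{1+\log N((\varepsilon/t)^\eta,\mathcal T_0)}\,d\varepsilon$, which also satisfies (1). His Assumptions 1–4, 5L, and 6L are the following.

- **(S1)** Assumption 1(a) holds and $R(1;\mathcal A,\|\cdot\|_p)<\infty$.
- **(S2)** The set $\{\lambda(x):\lambda\in\Lambda\}$ is compact for each $x\in\mathcal S_X$.
- **(S3)** Given $\lambda(X)=t$, the pair $(Y,X)$ has a density $f_\lambda(y,x\mid t)$ with respect to a σ-finite measure $w_\lambda$. It is Hölder in $t\in\mathcal S_\lambda$, with exponent $s\in(0,1]$ and a coefficient $\varphi_\lambda(y,x)$ such that $\sup_x\int\bar\alpha\varphi_\lambda\,w_\lambda(dy)\le C$.²
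- **(S4)** Assumption 1(b) holds.
- **(S5)** $\Lambda$ has an envelope in $\mathcal L_q$, $q\ge2$. The supremum of $|\lambda(X;\tau')-\lambda(X;\tau)|$ over $\tau'$ within $\delta$ of $\tau$ has $\mathcal L_q$ norm at most $\delta^r$, where $r\in(0,1]$. Also $\varrho_{(q+2s)/(qrs)}(1)<\infty$.
- **(S6)** The quantities $\zeta_{\nu+1}$, $K$, and $1/c_K$ are at most polynomial in $n$. For some $0<\sigma<\min\{1/p,1-2/p\}$, we have $K^{\sigma/2}=O(\zeta_0)$ and
$$n^{-1/2}K^\sigma(\tilde\varrho_K+\sqrt K)\to0,\qquad\tilde\varrho_K\triangleq\varrho_{1/r}(\zeta_0\zeta_1/K^\sigma).\tag{2}$$

His remaining condition, 6L(c), follows from (1). Set
$$\varrho_K\triangleq R(K^{-\sigma/2};\mathcal A,\|\cdot\|_p)+\varrho_{(q+2s)/(qrs)}(K^{-\sigma/2})+\varrho_{1/r}(\zeta_1K^{-\sigma/2}).$$
Theorem 1L(i) asserts that (S1)–(S6) imply
$$E_n=O_P\Big(\frac{\zeta_\nu}{c_K}\big\{n^{-1/2}K^{\sigma/2}(\varrho_K+\sqrt K)+\sqrt{c_K}K^{-d}\big\}\Big).\tag{3}$$
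Theorem 1L(ii) adds one more set of conditions.

- **(S7)** $\mathcal T_0$ has polynomial covering numbers, the sets $\mathcal S_\lambda$ lie in one compact interval, $n^{2-p}K^{\sigma p}(\log n)^{p-1}\to0$, and $K^{3\sigma/2}(\tilde\varrho_K+\sqrt K)(\varrho_K+\sqrt K)/c_K=O(\sqrt n)$.

It then asserts that
$$E_n=O_P\Big(\frac{\zeta_\nu}{c_K}\big\{\sqrt{\log n/n}+\sqrt{c_K}K^{-d}\big\}\Big).\tag{4}$$
Theorem 1U is the case $q=\infty$, $r=1$, with $\mathcal T_0=\Lambda$ under the sup norm.

### 2.2. Examples

The two examples share a design. Let $J$, $U$, and $Z$ be independent, where $\mathbf P\{J=j\}=\pi_j\propto j^{-\gamma}$ for integers $j\ge1$, $U$ is uniform on $(0,1]$, and $Z$ is a symmetric sign. Put $X=1/J$ and $Y=(J,U,Z)$, and write $y=(j,u,z)$. Let
$$\lambda(x;\tau)=x\vee\tau,\qquad\mathcal T_0=\{1,1/2,1/3,\dots\},\qquad\nu=0,\qquad c_K=1/\log K,$$
and let $\mathcal S_\lambda$ be the finite support of $\lambda(X)$.

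Fix a smooth $\phi:\mathbf R\to[0,1]$, supported in $(-1/4,1/4)$, with $\phi(0)=1$. The functions $\phi_j(t)\triangleq\phi(j^2(t-1/j))$ have disjoint supports.

#### 2.2.1. Outcomes That Vary on Rare Events

Fix $p>2$ and an integer $m\ge1$. Put $\gamma=p(m+1)+1$ and $N_k=k^{2m+8}$. Let $\mathcal A$ consist of the functions
$$\alpha(y)=k^{-4}\,1\{j=k\}\,z\,\varsigma_{\lceil N_ku\rceil},\qquad k\ge1,\quad\varsigma\in\{-1,1\}^{N_k}.$$
Take $p^K=(\pi_j^{-1/2}\phi_j)_{j\le K}$ and $K=\lceil n^\kappa\rceil$.

#### 2.2.2. A Nearly Singular Sample

Put $p=\gamma=4$ and $K=\lceil n^{1/3}\rceil$. Let $\mathcal A$ contain only $\alpha(y)=z1\{j=1\}$. The basis consists of $\pi_j^{-1/2}\phi_j$ for $2\le j\le K$, together with $\pi_{K+1}^{-1/2}\phi_{K+1}+2^{-K}\phi_1$.

**PROPOSITION 1.** *Let $\kappa>0$ be sufficiently small. Both examples satisfy all hypotheses of Theorems 1L and 1U, with any $d>0$. Moreover:*

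*(i) In Example 2.2.1, $\liminf_n\mathbf P\{E_n\ge K^m\zeta_0/(8\sqrt n)\}\ge1/16$.*

*(ii) In Example 2.2.2, $\mathbf P\{E_n\ge2^K/n\}\to1$.*

*For large $d$, both (3) and (4) fail in each example.*

The error in the published proof follows its display (A.4). The basis is divided by a power of $\lambda_{\max}(\Omega)$, for an auxiliary matrix $\Omega$. The new smallest eigenvalue is then bounded from below using $\lambda_{\max}(\Omega)\ge C_1$, although this step needs an upper bound on $\lambda_{\max}(\Omega)$. Indeed, Song's (A.5) gives $\mathbf E\|p^K(\lambda(X))\|^{2/\sigma}\le K$ for the rescaled basis, which forces $\lambda_{\min}(Q_\lambda)\le K^{\sigma-1}$. The original $c_K$ therefore cannot be retained.

## 3. UNIFORM CONVERGENCE OF SERIES ESTIMATORS

We measure the basis by $\xi_\mu\triangleq\zeta_\mu/\sqrt{c_K}$, which is unchanged when the basis and the eigenvalue threshold are rescaled together. For $\lambda\in\Lambda(c_K)$ and $f=b'p^K\circ\lambda$,
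$$\|b\|\le\|f\|_2/\sqrt{c_K},\qquad|b'p^K|_\mu\le\xi_\mu\|f\|_2 .\tag{5}$$
Taking the trace of $Q_\lambda$ gives $\xi_0\ge\sqrt K$.

For $a\in[2,\infty]$, define $\|f\|_{(a)}\triangleq\big\|\mathbf E[f^2\mid X]^{1/2}\big\|_a$. This norm is at most $\|f\|_a$, with equality for functions of $X$.

### 3.1. Uniform Convergence with $\mathcal L_q$-Bounded Λ

**Assumption 2.** For some $a,q\in[2,\infty]$, the functions $R_{\mathcal A}(t)\triangleq R(t;\mathcal A,\|\cdot\|_{(a)})$ and $R_\Lambda(t)\triangleq R(t;\Lambda,\|\cdot\|_q)$ are finite.

**Assumption 3.** $\xi_0\big\{\sqrt{K\log(2\xi_0)}+R_\Lambda(\xi_0^{2/q}\xi_1)\big\}=o(\sqrt n)$.

Conditions (S1) and (S5) imply Assumption 2 with $a=p$. Indeed, a $\delta$-ball in $\mathcal T_0$ yields a bracket of size $C\delta^r$, so that $R_\Lambda\le C\varrho_{1/r}$. Assumption 3 replaces (2). For a single $\lambda$ it is Newey's condition $\xi_0^2K/n\to0$, up to a logarithm.

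Let $L_K$ be the supremum over $\mathcal A\times\Lambda(c_K)$ of the Lipschitz constants of the approximants $p^{K\prime}\beta_{\alpha,\lambda}$. These approximants are uniformly bounded in $\mathcal L_2$, so (5) gives $L_K=O(\xi_1)$.

**THEOREM 1.** *Suppose that Assumptions 1–3 hold, and let $\theta=\theta_n$ be any sequence in $[1,\xi_0]$. Then*
$$E_n=O_P\big(\xi_\nu\{\theta\omega_n+\xi_0\omega_n^{2-2/p}+K^{-d}\}\big)\tag{6}$$
*in each of the following cases.*

*(i) The sequence $\omega_n$ is given by*
$$\sqrt n\,\omega_n=\sqrt{K\log(2\xi_0/\theta)}+R_{\mathcal A}(\xi_0^{2/a}/\theta)+R_\Lambda\big((\xi_1+\xi_0^{2/q}L_K)/\theta\big).$$

*(ii) The class $\Lambda$ has polynomial $\mathcal L_2$ bracketing numbers, the sets $\mathcal S_\lambda$ lie in one compact interval, $\zeta_{\nu+1}$ and $1/c_K$ are at most polynomial in $n$, and*
$$\sqrt n\,\omega_n=\sqrt{\log n}+R_{\mathcal A}(\xi_0^{2/a}/\theta).$$

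The natural choice is $\theta=1$. Other choices serve to recover Song's bounds. With $\theta=1$, the middle term of (6) is dominated by the first when $\xi_0^{p/(p-2)}\omega_n=O(1)$. For singleton classes in case (ii), this is the condition in Lemma 2.3(i) of Chen and Christensen (2015).

When only (S1) is known about $\mathcal A$, we have $R_{\mathcal A}(\xi_0^{2/p})=O(\xi_0^{2/p})$. No smaller power would do. In Proposition 1(i), $K^m$ is of order $\zeta_0^{2m/\gamma}$, and $2m/\gamma\to2/p$ as $m\to\infty$.

**COROLLARY 1L.** *Suppose that (S1)–(S6) hold.*

*(i) Suppose also that Assumption 3 holds and $\xi_0^{2/q}L_K=O(\xi_1)$. Then (3) holds if either*

- *(a) $\zeta_0=O(K^{\sigma/2})$, or*
- *(b) $\zeta_0=O(K^{p/4})$ and $\xi_0^{p/(p-2)}\omega_n=O(1)$, with $\omega_n$ as in Theorem 1(i) for $a=p$ and $\theta=1$.*

*(ii) Suppose instead that (S7) holds. Then (4) holds if either*

- *(a) $\zeta_0=O(K^{\sigma/2})$, or*
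- *(b) $\zeta_0=O(\sqrt K)$, $p>4$, and $\mathcal A$ has polynomial $\mathcal L_p$ bracketing numbers or satisfies Assumption 2 with $a=\infty$.*

Condition (a) is the sup-norm counterpart of the normalization in Song's proof. Multiplying any basis by a suitable scalar achieves it without changing the estimator, but $c_K$ must then refer to the rescaled basis. Even under (a), condition (2) cannot stand in for Assumption 3 in part (i), because the rescaled Example 2.2.2 still satisfies (S1)–(S6).

Case (ii)(b) allows the usual size of spline and trigonometric bases. Its entropy condition is met by the indicators $1\{y\le\cdot\}$ and by classes with a finite sup-norm entropy integral. The Lipschitz condition in part (i) holds whenever $L_K=O(\zeta_1/\zeta_0)$.

### 3.2. Uniform Convergence with Uniformly Bounded Λ

Theorem 1 includes $q=\infty$, so this case needs no separate argument.

**COROLLARY 1U.** *Corollary 1L holds with the hypotheses and bounds of Theorem 1U in place of those of Theorem 1L. The condition on $L_K$ is then automatic. In case (i)(a), Assumption 3 holds whenever the left-hand side of (2) is $o(c_K)$.*

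## 4. CONCLUSION

A finite unconditional entropy integral does not ensure de Jong's rate uniformly over $\mathcal A$, because a localized basis magnifies variation on rare events. Once entropy is measured at the appropriate scale and Assumption 3 is imposed, a short argument gives uniform rates. We do not claim that our growth conditions are the weakest possible. We also leave open whether the condition on $L_K$ in Corollary 1L(i) can be removed when $q<\infty$.

## NOTES

1. We choose versions under which the conditional mean of $\bar\alpha(Y)$ is uniformly bounded, as Assumption 1(a) permits. This choice and our conventions on $\mathcal S_X$ and $\mathcal S_\lambda$ are implicit in Song's proofs. In (S7) he states compactness for the sets $\lambda(\mathcal S_X)$, and his proof takes the supremum over that compact set.

2. The conditional laws of $(Y,X)$ at different values of $\lambda(X)$ live on disjoint sets, and a σ-finite measure charges only countably many disjoint sets. Read literally, (S3) thus forces $\lambda(X)$ to be discrete. Our examples satisfy (S3) literally. Theorem 1 uses neither (S2) nor (S3).

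## APPENDIX: Mathematical Proofs

Constants $C$ do not depend on $n$, $\alpha$, or $\lambda$. Nonmeasurable suprema are handled with outer probability. Let $\mathbf P_n$ be the empirical measure, $\mathbb D_n\triangleq\mathbf P_n-\mathbf P$, and $\|f\|_n^2\triangleq\mathbf P_nf^2$.

For $\lambda\in\Lambda(c_K)$, let $\mathcal H_\lambda\triangleq\{b'p^K\circ\lambda:b\in\mathbf R^K\}$, and let $\mathcal V_\lambda$ be its $\mathcal L_2$ unit ball. Every $v\in\mathcal V_\lambda$ satisfies $|v|\le\xi_0$. Conditioning on $X$ and applying Hölder's inequality therefore gives
$$\|vf\|_2\le\xi_0^{2/a}\|f\|_{(a)},\qquad a\in[2,\infty].\tag{A.1}$$

Suppressing $(\alpha,\lambda)$, write
$$h\triangleq\beta_{\alpha,\lambda}'p^K\circ\lambda,\qquad e\triangleq(\hat\beta_{\alpha,\lambda}-\beta_{\alpha,\lambda})'p^K\circ\lambda .$$
Assumption 1 gives $\|h-g_{\alpha,\lambda}\circ\lambda\|_\infty\le CK^{-d}$ and $\|h\|_\infty\le C$. Let $\chi_n$ denote the expression in braces in (6).

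### A.1. The Proof of the Main Results

**Proof of Theorem 1(i).** Let $\mathcal G_n$ be the event that
$$|\mathbb D_n(vu)|\le\frac{\|v\|_2\|u\|_\infty}{2\xi_0}\quad\text{for all }\lambda\in\Lambda(c_K)\text{ and }v,u\in\mathcal H_\lambda .$$
We will show the following.

**(A)** The event $\mathcal G_n$ has probability tending to one.

**(B)** $\sup_{\alpha,\lambda}\sup_{v\in\mathcal V_\lambda}|\mathbf P_n[v(\alpha-h)]|=O_P(\chi_n)$.

The normal equations state that $\mathbf P_n(ve)=\mathbf P_n[v(\alpha-h)]$ for $v\in\mathcal H_\lambda$. Hence, on $\mathcal G_n$,
$$|\mathbf P(ve)|\le|\mathbf P_n[v(\alpha-h)]|+\frac{\|e\|_\infty}{2\xi_0},\qquad v\in\mathcal V_\lambda .\tag{A.2}$$
Take the supremum over $v$. The left-hand side becomes $\|e\|_2$, and the last term is at most $\|e\|_2/2$ by (5). Thus
$$\|e\|_2\le2\sup_{v\in\mathcal V_\lambda}|\mathbf P_n[v(\alpha-h)]|.$$
Since $|\hat g_{\alpha,\lambda}-g_{\alpha,\lambda}|_\nu\le\xi_\nu\|e\|_2+CK^{-d}$ and $\xi_\nu\ge1$, claims (A) and (B) give (6).

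*Proof of (A).* If $u\in\mathcal H_\lambda$ and $\|u\|_\infty\le1$, the corresponding function on $\mathbf R$ is $\xi_1$-Lipschitz by (5). Apply Lemma A2 with $\mathcal A=\{0\}$, $M=\theta=1$, and $L=\xi_1$, and then Lemma A1 with $p=\infty$. Writing $\sqrt n\,\bar\omega$ for the expression in braces in Assumption 3, we obtain
$$\xi_0\,\mathbf E\sup_\lambda\ \sup_{v\in\mathcal V_\lambda,\ \|u\|_\infty\le1}|\mathbb D_n(vu)|\le C\{\xi_0\bar\omega+(\xi_0\bar\omega)^2\}\to0 .$$
Markov's inequality and homogeneity give (A).

*Proof of (B).* Because $v$ is a function of $\lambda(X)$,
$$|\mathbf P[v(\alpha-h)]|=|\mathbf P[v(g_{\alpha,\lambda}\circ\lambda-h)]|\le CK^{-d}.$$
Lemma A2 with $L=L_K$, followed by Lemma A1, bounds the expected supremum of $|\mathbb D_n[v(\alpha-h)]|$ by $C(\theta\omega_n+\xi_0\omega_n^{2-2/p})$. ∎

**Proof of Theorem 1(ii).** Let $I$ be a compact interval containing every $\mathcal S_\lambda$. For $\mu\le\nu$ and $t\in I$, define
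$$w=w_{\lambda,\mu,t}\triangleq\xi_\mu^{-1}D^\mu p^K(t)'Q_\lambda^{-1}\,p^K\circ\lambda .$$
Then $w\in\mathcal V_\lambda$ and $\mathbf P(we)=\xi_\mu^{-1}D^\mu p^K(t)'(\hat\beta_{\alpha,\lambda}-\beta_{\alpha,\lambda})$. With $T\triangleq\sup_{\mu,t}|\mathbf P(we)|$, it follows that
$$\|e\|_\infty\le\xi_0T,\qquad|\hat g_{\alpha,\lambda}-g_{\alpha,\lambda}|_\nu\le\xi_\nu T+CK^{-d}.$$
On $\mathcal G_n$, inequality (A.2) now gives $T\le2\sup_{\mu,t}|\mathbf P_n[w(\alpha-h)]|$. It remains to show that this supremum is $O_P(\chi_n)$ uniformly in $(\alpha,\lambda)$.

Suppose that $N_{[]}(\varepsilon,\Lambda,\|\cdot\|_2)\le C\varepsilon^{-A}$ for $\varepsilon\le1$, and let $\delta=n^{-B}$, with $B\ge1$ chosen below. Partition $\Lambda(c_K)$ into at most $C\delta^{-2A}$ cells. Choose a member $\lambda_j$ of cell $j$, so that $|\lambda-\lambda_j|\le\Delta_j$ throughout the cell, where $\|\Delta_j\|_2\le\delta^2$.

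Call observation $i$ *exceptional* for cell $j$ if $\Delta_j(X_i)>\delta$, and *ordinary* otherwise. An observation is exceptional with probability at most $\delta^2$. For a fixed integer $k>2A$, the probability that some cell has $k$ or more exceptional observations is at most
$$C\delta^{-2A}(n\delta^2)^k\le C\delta^{k-2A}\to0 .$$
We work on $\mathcal G_n$ and assume that no such cell exists.

Given $\lambda$ in cell $j$ and $t\in I$, choose $t_0$ within $\delta$ of $t$ from a fixed grid of $O(1/\delta)$ points of $I$. Put $w_0\triangleq w_{\lambda_j,\mu,t_0}$ and $g_0\triangleq g_{\alpha,\lambda_j}\circ\lambda_j$. Then
$$\mathbf P_n[w(\alpha-h)]=\mathbf P_n[w_0(\alpha-g_0)]+\mathbf P_n[(w-w_0)(\alpha-g_0)]+\mathbf P_n[w(g_0-h)].$$
The following uniform bounds complete the proof, because $\omega_n\ge n^{-1/2}$.

**(C)** The first term is $O_P(\theta\omega_n+\xi_0\omega_n^{2-2/p})$.

**(D)** The other two terms are $O_P(\xi_0n^{1/p-1}+n^{-1/2}+K^{-d})$.

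*Proof of (C).* The functions $w_0(\alpha-g_0)$ have mean zero, bounded $\mathcal L_2$ norms, and envelope $\xi_0(\bar\alpha+C)$. There are polynomially many choices of $(j,\mu,t_0)$. For each choice, a bracket of width $\Delta$ for $\alpha$ gives a bracket of width
$$|w_0|\{\Delta+\mathbf E[\Delta\mid\lambda_j(X)]\}.$$
Since $w_0$ is a function of $\lambda_j(X)$, Jensen's inequality and (A.1) bound its $\mathcal L_2$ norm by $2\|w_0\Delta\|_2\le2\xi_0^{2/a}\|\Delta\|_{(a)}$. The bracketing entropy of the class at $2\varepsilon$ is thus at most
$$C\log n+\log N_{[]}(\varepsilon\xi_0^{-2/a},\mathcal A,\|\cdot\|_{(a)}).$$
Lemma A1 gives (C).

*Proof of (D).* Let $h^*_\lambda\triangleq\mathbf P[\alpha\,p^K\circ\lambda]'Q_\lambda^{-1}\,p^K\circ\lambda$ be the projection of $\alpha(Y)$ on $\mathcal H_\lambda$. For $\lambda$ in cell $j$, we have
$$\|Q_\lambda^{-1}-Q_{\lambda_j}^{-1}\|\le2c_K^{-2}\zeta_0\zeta_1\delta,\qquad\|\mathbf P[\alpha(p^K\circ\lambda-p^K\circ\lambda_j)]\|\le C\zeta_1\delta,$$
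$$\|D^\mu p^K(t)-D^\mu p^K(t_0)\|\le\zeta_{\nu+1}\delta .$$
At ordinary observations we also have $\|p^K\circ\lambda-p^K\circ\lambda_j\|\le\zeta_1\delta$. Every factor in $w$ and $h^*_\lambda$ is bounded by a power of $n$ that does not depend on $B$. We can therefore fix $B$ so large that
$$|w-w_0|\le1/n\quad\text{and}\quad|h^*_\lambda-h^*_{\lambda_j}|\le1/n\quad\text{at ordinary observations.}\tag{A.3}$$

At exceptional observations, $|w-w_0|\le2\xi_0$. The second term is therefore at most
$$\frac{2k\xi_0+1}{n}\max_{i\le n}\{\bar\alpha(Y_i)+C\}=O_P(\xi_0n^{1/p-1}).$$

For the third term, taking $u=v$ in the definition of $\mathcal G_n$ shows that $\|v\|_n^2\le\frac32\|v\|_2^2$ on every $\mathcal H_\lambda$. The function $h^*_\lambda-h$ is the projection of $g_{\alpha,\lambda}\circ\lambda-h$, so its $\mathcal L_2$ norm is at most $CK^{-d}$. Consequently, for every $\lambda\in\Lambda(c_K)$,
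$$\|h^*_\lambda-h\|_n\le CK^{-d},\qquad\|g_{\alpha,\lambda}\circ\lambda-h^*_\lambda\|_n\le CK^{-d}.$$
At ordinary observations, apply these bounds and (A.3) to
$$g_0-h=(g_0-h^*_{\lambda_j})+(h^*_{\lambda_j}-h^*_\lambda)+(h^*_\lambda-h).$$
At the fewer than $k$ exceptional observations, use $|g_0-h|\le C$. This yields $\|g_0-h\|_n\le C(K^{-d}+n^{-1/2})$. Since $\|w\|_n^2\le3/2$, the Cauchy–Schwarz inequality gives (D). ∎

**Proof of Corollary 1L.** We use (1) and $R_\Lambda\le C\varrho_{1/r}$ throughout.

(i)(a) Take $a=p$ and $\theta=\xi_0$. Then
$$\sqrt n\,\omega_n\le C\{\sqrt K+R_\Lambda(\zeta_1/\zeta_0)\}\le C(\sqrt K+\varrho_K).$$
The first inequality and Assumption 3 give $\omega_n\to0$. Hence (6) is $O_P(\xi_\nu\{\xi_0\omega_n+K^{-d}\})$. Substituting $\xi_0\le CK^{\sigma/2}/\sqrt{c_K}$ gives (3).

(i)(b) Take $a=p$ and $\theta=1$. The middle term of (6) is $O(\omega_n)$. Furthermore,
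$$\log(2\xi_0)\le CK^\sigma/c_K,\qquad R_{\mathcal A}(\xi_0^{2/p})\le C\sqrt{K/c_K},\qquad R_\Lambda(C\xi_1)\le CK^{\sigma/2}\varrho_K/\sqrt{c_K}.$$
These bounds give (3).

(ii) Condition (S7) implies $K^{1+3\sigma/2}/c_K=O(\sqrt n)$. In both cases, $\xi_0^2=O(K/c_K)=O(\sqrt n)$. Thus
$$\xi_0\sqrt{K\log(2\xi_0)}=o(K^{1+3\sigma/2}/c_K),\qquad\xi_0R_\Lambda(\xi_0^{2/q}\xi_1)=O(n^{1/4}\sqrt{\log n}).$$
Assumption 3 therefore holds, and Theorem 1(ii) applies.

In case (a), take $a=p$ and $\theta=c_K^{-1/2}$. Since $c_K\le\zeta_0^2/K\le CK^{\sigma-1}$,
$$\xi_0^{2/p}/\theta=\zeta_0^{2/p}c_K^{1/2-1/p}\le CK^{(\sigma-1+2/p)/2}\le C .$$
Hence $\omega_n=O(\sqrt{\log n/n})$. The ratio of the middle term of (6) to the first is $\zeta_0\omega_n^{1-2/p}$. Its $2p$th power is $O(K^{\sigma p}(\log n/n)^{p-2})$, which vanishes by (S7). This proves (4).

In case (b), take $\theta=1$, with $a=p$ or $a=\infty$ according to the condition on $\mathcal A$. Again $\omega_n=O(\sqrt{\log n/n})$. Since $\xi_0=O(n^{1/4})$ and $p>4$, we have $\xi_0^{p/(p-2)}\omega_n\to0$. This proves (4). ∎

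**Proof of Corollary 1U.** The preceding proof allows $q=\infty$, and $L_K=O(\xi_1)$ always holds. In case (i)(a), $\zeta_0$ is of exact order $K^{\sigma/2}$, so (1) gives $R_\Lambda(\xi_1)\le C\xi_0\tilde\varrho_K$. The left-hand side in Assumption 3 is then at most
$$C\xi_0^2(\sqrt K+\tilde\varrho_K)\le CK^\sigma(\sqrt K+\tilde\varrho_K)/c_K .\qquad∎$$

**Proof of Proposition 1.** We first check the hypotheses. Every $\alpha$ is odd in $z$, so $g_{\alpha,\lambda}=0$ and (S4) holds with any $d$. The sets in (S2) are finite. The map $\tau\mapsto\lambda(\cdot;\tau)$ is 1-Lipschitz in the sup norm, and $\mathcal T_0$ has polynomial covering numbers. Hence (S5) holds with $r=1$ and any $q$.

For (S3), use Lebesgue measure in $u$ and counting measure in the other coordinates. The conditional density is at most $1/2$ and vanishes unless $x=1/j$. For such $(y,x)$ it is nonzero only at $t=\lambda(1/j)$, which is at least $1/(2j^2)$ away from every other point of $\mathcal S_\lambda$. We may therefore take $s=1$ and $\varphi_\lambda(y,x)=j^21\{x=1/j\}$. With the envelope $\bar\alpha(y)=j^{-4}$, the integral in (S3) is bounded, even if it is also summed over $x$.

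Condition (S1) is immediate in the second example. In the first, at most $l2^{N_l}$ members of $\mathcal A$ have $k\le l$. All the others lie between $\pm j^{-4}1\{j>l\}$, a bracket of $\mathcal L_p$ size $O(l^{-(m+5)})$. Thus
$$\log N_{[]}(\varepsilon,\mathcal A,\|\cdot\|_p)\le C\varepsilon^{-(2m+8)/(m+5)}.$$
The exponent is less than 2, so (S1) holds.

In both examples $\zeta_0$ is of order $K^{\gamma/2}$ and $\zeta_1=O(K^2\zeta_0)$. It follows that $\varrho_K+\tilde\varrho_K=O(\sqrt{\log n})$. The growth conditions in (S6) and (S7) then follow from
$$K^{1+3\sigma/2}\log K=O(\sqrt n),\qquad K^{\sigma p}(\log n)^{p-1}=o(n^{p-2}).$$
These hold in the first example for small $\kappa$, and in the second because $\sigma<1/4$.

Now take $\lambda(x)=x\vee(K+2)^{-1}$. In both examples $Q_\lambda$ is diagonal with entries at least one, so $\lambda\in\Lambda(c_K)$. The sample Gram matrix is also diagonal.

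(i) Let $n_K$ count the observations with $J_i=K$. The estimate $\hat g_{\alpha,\lambda}(1/K)$ is the average of $\alpha(Y_i)$ over these observations. Choosing $k=K$ and the best sign vector $\varsigma$ gives, when $n_K>0$,
$$E_n\ge\frac{W}{K^4n_K},\qquad W\triangleq\sum_{l=1}^{N_K}|W_l|,\qquad W_l\triangleq\sum_{i=1}^nZ_i1\{J_i=K,\ \lceil N_KU_i\rceil=l\}.$$
For small $\kappa$, $\rho\triangleq n\pi_K/N_K\to\infty$. Eventually $\mathbf EW_l^2=\rho$ and $\mathbf EW_l^4\le\rho+3\rho^2\le4\rho^2$. Hölder's inequality gives $\mathbf E|W_l|\ge\sqrt\rho/2$. Therefore $\mathbf EW\ge N_K\sqrt\rho/2$, while $\mathbf EW^2\le N_K^2\rho$.

By the Paley–Zygmund inequality, $W\ge N_K\sqrt\rho/4$ with probability at least $1/16$. Also $n_K\le2n\pi_K$ with probability tending to one. On both events,
$$E_n\ge\frac1{8K^4}\sqrt{\frac{N_K}{n\pi_K}}=\frac{K^m\zeta_0}{8\sqrt n}.$$
Choose $d$ so that $K^{-d}\le1/n$. The rates in (3) and (4) are then $O(\zeta_0K^{(1+\sigma)/2}\log K/\sqrt n)$, which is $o(K\zeta_0/\sqrt n)$. Both bounds fail.

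(ii) Since $n\pi_{K+1}\to0$, with probability tending to one no observation has $J_i=K+1$. The last regression coefficient is then $2^K\bar Z$, where $\bar Z$ is the average sign among the observations with $J_i=1$. With probability tending to one, the sum of these signs is nonzero, so $|\bar Z|\ge1/n$. Hence
$$|\hat g_{\alpha,\lambda}(1/(K+1))|=\pi_{K+1}^{-1/2}2^K|\bar Z|\ge2^K/n .$$
The rates in (3) and (4) are at most polynomial in $n$, so both bounds fail. ∎

### A.2. Auxiliary Results

We use the following maximal inequality (van der Vaart, 1998, Lem. 19.34). Let $\mathcal F$ be a class of measurable functions with a measurable envelope $F$, and suppose that $\|f\|_2<\delta$ for all $f\in\mathcal F$. With $H(\varepsilon)\triangleq1+\log N_{[]}(\varepsilon,\mathcal F,\|\cdot\|_2)$ and a universal constant $C$,
$$\mathbf E\sup_{f\in\mathcal F}|\mathbb D_nf|\le\frac C{\sqrt n}\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon+C\,\mathbf E\Big[F1\big\{F>\delta\sqrt{n/H(\delta)}\big\}\Big].\tag{A.4}$$

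**LEMMA A1.** *Let $p\in(2,\infty]$ and $\theta\ge1$. Suppose that every $f\in\mathcal F$ satisfies $\|f\|_2\le C_0$ and $|f|\le\xi G$, where $\|G\|_p\le C_0$. If $\int_0^1\sqrt{H(C_0\theta\varepsilon)}\,d\varepsilon\le C_0\sqrt n\,\omega$, then*
$$\mathbf E\sup_{f\in\mathcal F}|\mathbb D_nf|\le C(\theta\omega+\xi\omega^{2-2/p}),$$
*where $C$ depends only on $C_0$ and $p$.*

**Proof of Lemma A1.** Absorb the factor $C_0$ into $\omega$, and take $\delta=(1+C_0)(\theta+\xi\omega^{1-2/p})$ in (A.4). Since $H$ is nonincreasing,
$$\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon\le\delta\sqrt n\,\omega,\qquad\sqrt{H(\delta)}\le\sqrt n\,\omega .$$
The first term in (A.4) is at most $C\delta\omega$. The second is at most $C\xi\,\mathbf E[G1\{G>(1+C_0)\omega^{-2/p}\}]$. This is zero if $p=\infty$, and is otherwise at most $C\xi\omega^{2-2/p}$ by Markov's inequality. ∎

**LEMMA A2.** *Suppose that Assumptions 1(a) and 2 hold, and fix $M>0$. Let $\mathcal F$ consist of the functions $v(\alpha-u)$, where $\alpha\in\mathcal A$, $\lambda\in\Lambda(c_K)$, $v\in\mathcal V_\lambda$, and $u=\tilde b'p^K\circ\lambda$ satisfies $\|u\|_\infty\le M$, with $\tilde b'p^K$ being $L$-Lipschitz on $\mathbf R$. Then $\|f\|_2\le C$ and $|f|\le\xi_0(\bar\alpha+M)$ for $f\in\mathcal F$. For $\theta\in[1,\xi_0]$,*
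$$\int_0^1\sqrt{H(C\theta\varepsilon)}\,d\varepsilon\le C\Big\{\sqrt{K\log(2\xi_0/\theta)}+R_{\mathcal A}(\xi_0^{2/a}/\theta)+R_\Lambda\big((\xi_1+\xi_0^{2/q}L)/\theta\big)\Big\}.$$

**Proof of Lemma A2.** The first two bounds follow from $\mathbf E[\bar\alpha^2\mid X]\le C$ and $|v|\le\xi_0$. Write $v=b'p^K\circ\lambda$. By (5), both $b$ and $\tilde b$ lie in a ball of radius $C/\sqrt{c_K}$.

For $0<\varepsilon\le\xi_0$, partition that ball into at most $(C\xi_0/\varepsilon)^K$ sets of diameter at most $\varepsilon/\zeta_0$. Partition $\mathcal A$ and $\Lambda$ by brackets whose widths satisfy
$$\|\Delta_{\mathcal A}\|_{(a)}\le\varepsilon\xi_0^{-2/a},\qquad\|\Delta_\Lambda\|_q\le\varepsilon/(\xi_1+\xi_0^{2/q}L).$$
Choose one member $f_0=v_0(\alpha_0-u_0)$ from each nonempty cell of the product partition. Any other member of that cell satisfies $|v-v_0|\le\xi_1\Delta_\Lambda+\varepsilon$ and $|u-u_0|\le L\Delta_\Lambda+\varepsilon$. Hence
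$$|f-f_0|\le(\xi_1\Delta_\Lambda+\varepsilon)(\bar\alpha+M)+|v_0|(\Delta_{\mathcal A}+L\Delta_\Lambda+\varepsilon).$$
The first summand has $\mathcal L_2$ norm at most $C\varepsilon$ by conditioning on $X$. The second has the same bound by (A.1), applied with exponents $a$ and $q$. Therefore
$$H(C\varepsilon)\le1+2K\log\frac{C\xi_0}{\varepsilon}+\log N_{[]}\big(\varepsilon\xi_0^{-2/a},\mathcal A,\|\cdot\|_{(a)}\big)+\log N_{[]}\Big(\frac{\varepsilon}{\xi_1+\xi_0^{2/q}L},\Lambda,\|\cdot\|_q\Big).$$
Replace $\varepsilon$ by $\theta\varepsilon$, take square roots, and integrate over $(0,1]$. ∎
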